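# Flow-Cut Gaps for Many Commodities and Polynomial NP-Hardness of Directed Cut Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider multicut and non-bipartite sparsest cut in directed graphs with $n$ vertices and $k\le n$ source-sink pairs. For both problems the flow-cut gap is at most $k$. A gap linear in $k$ was previously known only for $k=O(\log n/\log\log n)$.

Our first result is that the worst-case gap is $k^{1-\Theta(\log k/\log n)}$, up to a constant factor. The constants in the exponents of our upper and lower bounds differ. In particular, for every fixed $\epsilon>0$, graphs of size polynomial in $k$ can have gap $\Omega(k^{1-\epsilon})$, and the smallest graphs with gap $\Omega(k)$ have $k^{\Theta(\log k)}$ vertices. The upper bound is algorithmic: it gives an $O(k^{1-c\delta})$-approximation when $k\ge n^{\delta}$, for an absolute constant $c>0$.

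Our second result is that both problems are NP-hard to approximate within $n^{\epsilon}$, for some small constant $\epsilon>0$. Chuzhoy and Khanna obtained polynomial hardness assuming the sliding scale conjecture for PCPs. Our reduction is deterministic, starts directly from 3SAT, and uses no PCP theorem. The gap instances and the hard instances are acyclic and have unit capacities.

## 1. INTRODUCTION

A standard way to approximate a cut problem is to round a linear program whose dual is a multicommodity flow problem. Two questions then arise: how large can the ratio between the cut and the flow be, and how well can any efficient algorithm do? In undirected graphs with $k$ commodities, this ratio, the *flow-cut gap*, is $\Theta(\log k)$ [17, 21]. In this paper we address both questions for directed graphs. We first recall the two problems and what is known about them.

**Directed Multicut:** The input is an $n$-vertex directed graph with edge capacities, and $k$ pairs $(s_i,t_i)$. A set of edges *separates* a pair if it meets every path from $s_i$ to $t_i$. We seek a set of least capacity that separates every pair.

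Cutting the pairs one at a time shows that the flow-cut gap is at most $k$. Saks, Samorodnitsky and Zosin [22] showed that it can approach $k$, but their graphs are so large that $k=O(\log n/\log\log n)$. Chuzhoy and Khanna [10] constructed instances with gap $\tilde\Omega(n^{1/7})$, which is about $k^{1/6}$ in terms of their number of pairs. Upper bounds in terms of $n$ were given in [9, 18, 1], and recently Bodwin and Samborska [6] obtained $n^{1/3+o(1)}$. For $k$ between $\log n$ and $n^{1/3}$, these results do not say whether the trivial bound $k$ is of the right order; see Table 1 of [6].

Chuzhoy and Khanna also proved hardness of approximation within $2^{\Omega(\log^{1-\epsilon}n)}$, unless $\mathsf{NP}\subseteq\mathsf{ZPP}$. They showed that a polynomial factor would follow from the sliding scale conjecture [5], which asks for PCPs with constantly many queries, polynomial alphabet and polynomially small error. The PCPs of Dinur, Harsha and Kindler [13] come close to this. Their alphabet has size $n^{1/\mathrm{poly}\log\log n}$, however, and this limits the factor obtainable by that route. For constant $k$, the factor $k$ is optimal under the Unique Games Conjecture [8, 20].

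**Directed Sparsest Cut:** Here we minimize the capacity of the deleted edges divided by the number of pairs they separate. This is the *non-bipartite* version, whose relaxation is dual to maximum concurrent flow. The results of [1, 6, 10] apply to it as well. The *bipartite* version [7] is a different problem, and appears only in a remark at the end of Section 4.

**Our Results and Techniques:** We begin with a gap that is nearly linear in $k$ on graphs of polynomial size.

**THEOREM 1.1.** *There is a constant $c_0$ such that, for all integers $k\ge2$ and $1\le D\le k$, some unit-capacity acyclic instance with $k$ pairs and at most $k^{c_0D}$ vertices has flow-cut gap $\Omega(k^{1-4/D})$, both for multicut and for sparsest cut.*

The vertices are lattice points. Undeletable edges, defined by a quadratic inequality, force the cut of each commodity to contain a wall that is nearly flat in a direction assigned to that commodity. Walls of different commodities cross transversally, so they share few edges. Strict convexity also underlies the labeling scheme of [10], where it rules out unwanted paths. Here it keeps cuts from overlapping.

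The loss in the exponent of Theorem 1.1 is necessary.

**THEOREM 1.2.** *There is a constant $c>0$ such that, for $2\le k\le n$, the natural relaxations of directed multicut and directed sparsest cut can be rounded in deterministic polynomial time with a loss of $O(k^{1-c\log k/\log n})$.*

The algorithm removes a small family of level cuts, a tool also used in [18, 1, 6], and then takes a minimum cut for each pair. If the second stage is expensive, the remaining flows overlap heavily. We then follow one flow for a while, a second flow for a much shorter while, and so on. The endpoint of this walk reveals $\Omega(\log k)$ bits about each commodity used, which forces the graph to be large.

Let $\mathrm{gap}(n,k)$ be the largest flow-cut gap, for either problem, over instances with at most $n$ vertices and at most $k$ pairs.

**COROLLARY 1.3.** *There are constants $C,c>0$ such that, for all $2\le k\le n$,*
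$$C^{-1}\,k^{1-C\log k/\log n}\;\le\;\mathrm{gap}(n,k)\;\le\;C\,k^{1-c\log k/\log n}.$$
*In particular, $\mathrm{gap}(n,k)=\Omega(k)$ if and only if $\log k=O(\sqrt{\log n})$.*

For the lower bound, apply Theorem 1.1 with $D=\min\{k,\lfloor\log n/(c_0\log k)\rfloor\}$. If this is zero, the bound is trivial once $C\ge c_0$.

Our second main result makes the polynomial hardness of [10] unconditional.

**THEOREM 1.4.** *There is a constant $\epsilon>0$ such that directed multicut and directed (non-bipartite) sparsest cut are NP-hard to approximate within $n^{\epsilon}$, even on unit-capacity acyclic graphs.*

We first observe that the method of [10] can encode a monotone formula of any depth. It therefore suffices to prove polynomial hardness for finding a lightest satisfying assignment of a monotone formula [2]. For that problem, Dinur and Safra [14] obtained the factor $2^{\log^{1-o(1)}n}$. Umans [23] obtained a polynomial factor for a variant in which the circuit need not be syntactically monotone. See [19] for a recent account.

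Our formula describes a game with many rounds and $O(\log n)$ bits of communication. Its variables are *records*, which contain only a chosen part of the conversation. A light set of records acts as a predictor of the prover's answers. An answer that surprises the predictor is recorded, and this uses up weight. A predicted answer is left off the record, where it constrains the prover without informing the predictor. The game moves up and down a recursive encoding of depth $O(\log\log n)$, and an amortized analysis avoids losing this depth in the exponent.

Recursive encoding by low-degree polynomials comes from PCP constructions such as [12], and the backtracking resembles noisy search [15]. Barto and Kozik [4] created gaps against lists of assignments without using the PCP theorem. Recent direct reductions for the closest vector problem (see [16]) also suggested trying to avoid PCPs.

We have not optimized $\epsilon$, which is very small. Our results do not prove the sliding scale conjecture, and they do not improve the known bounds on the gap as a function of $n$ alone.

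**Organization:** Section 2 fixes the relaxations and conventions. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.4. These three sections are independent, and each has its own notation.

## 2. PRELIMINARIES

Logarithms are to base 2, and $a_+=\max\{a,0\}$.

**Linear programming formulations:** Let $c_e$ be the capacity of edge $e$. A length function $x\ge0$ on the edges has cost $\sum_e c_ex_e$, and $\mathrm{dist}_x$ denotes its shortest-path distance. Both relaxations minimize this cost.

- The multicut relaxation requires $\mathrm{dist}_x(s_i,t_i)\ge1$ for every $i$. Its optimum equals the maximum multicommodity flow.
- The sparsest cut relaxation requires $\sum_i\mathrm{dist}_x(s_i,t_i)\ge1$. Its optimum equals the maximum concurrent flow.

The flow-cut gap is the ratio of the integral optimum to the fractional one. We disregard the trivial case in which both are zero.

**Capacities and vertex costs:** An edge of integer capacity $c$ can be replaced by $c$ disjoint two-edge paths of unit capacity. This changes neither the flow values nor the cost of separating any collection of pairs. A deletable vertex is simulated by splitting it into two vertices joined by an edge.

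Our constructions also use *undeletable* edges and vertices. In each construction, removing everything deletable separates all pairs. It therefore suffices to give every undeletable element a capacity larger than the total capacity of the deletable ones. All these transformations preserve acyclicity.

## 3. INTEGRALITY GAP

Fix $k$ and $D$, and let $m=\max\{16,\lceil k^{2/D}\rceil\}$. We construct a capacitated instance with two properties.

($\mathbf C_1$): There is a fractional multicut of cost $O(m^2)$.

($\mathbf C_2$): Every edge set that separates $j$ pairs has capacity at least $j/2$.

These give a multicut gap of $\Omega(k/m^2)=\Omega(k^{1-4/D})$. Dividing the fractional solution by $k$ gives the same gap for sparsest cut.

### 3.1 Step 1: Constructing the Graph

Choose $\mu_1,\dots,\mu_k\in\{2,4,\dots,2m\}^D$ so that any two differ in at least $D/4$ coordinates. A greedy choice works: each chosen vector excludes at most $2^Dm^{D/4}\le m^{D/2}$ vectors, and $m^{D/2}\ge k$. With $b=\lceil\sqrt D\rceil$, we have
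$$\|\mu_i-\mu_j\|^2\ge D\quad(i\ne j),\qquad \|\mu_i\|\le2mb .$$
Set
$$T=160k,\qquad \Delta=Dk,\qquad R=40Tmb,\qquad Z=16Rmb+4Tm^2b^2+\Delta .$$

**Vertices:** A *site* is a point $p=(\tau,x)\in\mathbb Z\times\mathbb Z^D$ with $-T<\tau\le2T$ and $\|x\|_\infty\le R+4Tm$. It is *central* if $1\le\tau\le T$ and $\|x\|_\infty\le R+2Tm$. Write $e_i=(1,\mu_i)$. If $p$ is central and $1\le\ell\le T$, then $p+\ell e_i$ and $p-\ell e_i$ are sites. Define
$$h_i(\tau,x)=2\langle x,\mu_i\rangle-\tau\|\mu_i\|^2,$$
so that $h_i(p+e_i)=h_i(p)+\|\mu_i\|^2$. The non-terminal vertices are the pairs $(p,z)$, where $p$ is a site and the *height* $z$ is an integer with $|z|\le Z+\max_{i,p'}|h_i(p')|$.

**Weights of the sites:** Let $\psi(a)=(R-|a|)_+$. Let $X\in\mathbb Z^D$ have independent coordinates, each equal to $a$ with probability proportional to $\psi(a)^2$. Let $\omega$ be the distribution of the central site $(\tau,X)$, where $\tau$ is uniform in $\{1,\dots,T\}$ and independent of $X$.

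**Edges:** There are three kinds.

- An undeletable *forward* edge goes from $(\tau,x,z)$ to $(\tau',x',z')$ whenever $\tau<\tau'$ and $z'-z\ge\|x'-x\|^2/(\tau'-\tau)$.
- A *downward* edge goes from $(p,z)$ to $(p,z-1)$. Its capacity is $\omega(p)$ if $|z|\le Z$, and zero otherwise.
- For every $i$ and every site $p$, undeletable edges go from $s_i$ to $(p,h_i(p)+\Delta)$ and from $(p,h_i(p))$ to $t_i$.

The graph is acyclic and has $(kmD)^{O(D)}=k^{O(D)}$ vertices. Its capacities have a common denominator $k^{O(D)}$. The conversion to unit capacities therefore keeps the size at $k^{O(D)}$.

**Fractional solution:** Call $z-h_i(p)$ the *$i$-potential* of $(p,z)$. A forward edge raises it by at least
$$\frac{\|x'-x-(\tau'-\tau)\mu_i\|^2}{\tau'-\tau}\ge0,$$
and a downward edge lowers it by one. Every path from $s_i$ to $t_i$ thus contains at least $\Delta$ downward edges. Giving each downward edge length $1/\Delta$ costs $(2Z+1)/\Delta=O(m^2)$. This proves ($C_1$).

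### 3.2 Step 2: Walls and Their Crossings

Fix a set $E'$ of downward edges, and let $J$ be the set of pairs it separates. For $i\in J$, let $f_i(p)$ be the least height at site $p$ that is reachable from $s_i$ once $E'$ is deleted. We call $f_i$ the *wall* of $i$, and put $g_i=f_i-h_i$.

The edges leaving $s_i$ show that $g_i\le\Delta$. Also $g_i\ge1$, because a path that reaches a nonpositive $i$-potential passes through potential zero, from which it can reach $t_i$. Hence the downward edge leaving $(p,f_i(p))$ exists and belongs to $E'$.

For two sites with $\tau<\tau'$, the forward edges give
$$f_i(\tau',x')\le f_i(\tau,x)+\frac{\|x'-x\|^2}{\tau'-\tau}\tag{1}$$
whenever the right side is an integer. (If it exceeds the largest height, the inequality is trivial.) In particular, $g_i$ is nonincreasing in direction $e_i$.

A central site $p$ is *$i$-calm* if
$$g_i(p-\ell e_i)-g_i(p+\ell e_i)<D\ell/4\qquad\text{for all }1\le\ell\le T .$$
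An *$i$-line* is a set $\{(\tau,x+\tau\mu_i):1\le\tau\le T\}$ with $x\in\mathbb Z^D$ and $\|x\|_\infty\le R$. All its sites are central.

**LEMMA 3.1.** *At most $T/10$ sites of an $i$-line fail to be $i$-calm.*

PROOF. For each failing time $\tau$, fix a violating radius $\ell$. Repeatedly select a remaining time of largest radius $\ell$, and discard all times at distance less than $2\ell$ from it. The selected intervals $[\tau-\ell,\tau+\ell]$ have disjoint interiors, and $g_i$ falls by at least $D\ell/4$ on each. Along the line extended to $-T<\tau\le2T$, it falls by at most $\Delta$ in total. So the selected radii sum to at most $4k$. Each selection discards fewer than $4\ell$ times, so at most $16k=T/10$ times fail. □

**LEMMA 3.2.** *Let $i,j\in J$ be distinct. If $p$ is both $i$-calm and $j$-calm, and $f_i(p)=f_j(p)$, then $f_j(p+\ell e_i)<f_i(p+\ell e_i)$ for all $1\le\ell\le T$.*

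PROOF. Let $z$ be the common height. Calmness and monotonicity give
$$f_i(p+\ell e_i)>z+\ell\|\mu_i\|^2-D\ell/4,\qquad f_j(p-\ell e_j)<z-\ell\|\mu_j\|^2+D\ell/4 .$$
Apply (1) to $f_j$ between $p-\ell e_j$ and $p+\ell e_i$. The added term is the integer
$$\tfrac\ell2\|\mu_i+\mu_j\|^2=\ell\|\mu_i\|^2+\ell\|\mu_j\|^2-\tfrac\ell2\|\mu_i-\mu_j\|^2 .$$
Since $\|\mu_i-\mu_j\|^2\ge D$, we get $f_j(p+\ell e_i)<z+\ell\|\mu_i\|^2-D\ell/4$. □

### 3.3 Step 3: The Integral Solution

The distribution $\omega$ was chosen to be almost uniform along the lines of every commodity. Let $\omega_i$ be the distribution of $(\tau,X+\tau\mu_i)$. It is a mixture of uniform distributions on $i$-lines.

**LEMMA 3.3.** *The total variation distance between $\omega$ and $\omega_i$ is less than $1/10$.*

PROOF. We have $\sum_a\psi(a)^2\ge2R^3/3$ and $\sum_a(\psi(a+1)-\psi(a))^2=2R$. By the triangle inequality, the unit vector $\psi/\|\psi\|$ and its shift by an integer $s$ are at squared distance at most $3s^2/R^2$. Their inner product is nonnegative and at least $1-3s^2/(2R^2)$.

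Multiplying over coordinates, for $v\in\mathbb Z^D$ we obtain
$$A:=\sum_x\sqrt{\Pr[X=x]\Pr[X+v=x]}\;\ge\;1-\frac{3\|v\|^2}{2R^2}.$$
By Cauchy–Schwarz, the total variation distance between $X$ and $X+v$ is at most $\sqrt{1-A^2}\le\sqrt3\,\|v\|/R$. For $v=\tau\mu_i$ we have $\|v\|\le R/20$. □

Say that $i\in J$ *owns* a central site $p$ if:

1. $p$ is $i$-calm;
2. there is no other $j\in J$ for which $p$ is $j$-calm and $f_j(p)=f_i(p)$; and
3. $|f_i(p)|\le Z$.

Different owners of $p$ have different heights at $p$. They therefore account for different edges of $E'$, each of capacity $\omega(p)$.

By Lemma 3.2, each $j\ne i$ violates condition 2 at no more than one $i$-calm site of an $i$-line. Together with Lemma 3.1, this shows that condition 1 or 2 fails with $\omega_i$-probability at most $1/10+k/T$. By Lemma 3.3, the $\omega$-probability is larger by at most $1/10$.

Condition 3 holds whenever $|\langle X,\mu_i\rangle|\le8Rmb$. The coordinates of $X$ are independent, have mean zero and are bounded by $R$. By Chebyshev's inequality, condition 3 fails with $\omega$-probability at most $1/16$.

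Each $i\in J$ thus owns sites of total weight more than $1/2$. This proves ($C_2$) and Theorem 1.1.

## 4. ROUNDING THE RELAXATION

We may merge parallel edges, so there are at most $n^2$ edges. Let $x$ be a fractional multicut of cost $\mathrm{LP}$. Put $\lambda=\log n/\log k\ge1$ and $\beta=k^{-1/4}$, and define
$$y_i(v)=\min\{1,\mathrm{dist}_x(s_i,v)\},\qquad \mathrm{rise}(u,v)=\frac1k\sum_i\big(y_i(v)-y_i(u)\big)_+ .$$
The second quantity is a version of the function val of [6].

### 4.1 Step 1: Removing Level Cuts

For $\theta\in[0,1)$, the *level cut* $(i,\theta)$ consists of the edges $(u,v)$ with $y_i(u)\le\theta<y_i(v)$. It *covers* every ordered pair of vertices satisfying these inequalities, and it separates each pair that it covers. A uniformly random level cut has expected capacity at most $\mathrm{LP}$, and covers $(u,v)$ with probability $\mathrm{rise}(u,v)$.

The vertex pairs with $\mathrm{rise}(u,v)>\beta$ therefore have a fractional cover of cost at most $\mathrm{LP}/\beta$, using at most $kn$ distinct level cuts. The greedy set cover algorithm [11] finds an integral cover of cost at most $(1+2\ln n)\mathrm{LP}/\beta$. Delete these cuts and call the remaining graph $G'$. Then
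$$\mathrm{rise}(u,v)\le\beta\quad\text{whenever $u$ reaches $v$ in }G'.\tag{2}$$

### 4.2 Step 2: Cutting the Pairs Separately

Now delete a minimum $s_i$-$t_i$ cut of $G'$ for every $i$. Write the sum of their capacities as $F=\alpha k\cdot\mathrm{LP}$. Each costs at most $\mathrm{LP}$, so $\alpha\le1$.

**LEMMA 4.1.** $\alpha\le1000\,k^{-1/(272\lambda)}$.

PROOF. Assume $\alpha>0$. For each $i$ separately, decompose a maximum $s_i$-$t_i$ flow in $G'$ into simple paths. Draw a triple $(i,P,\theta)$ by choosing $(i,P)$ with probability proportional to its flow, and $\theta$ uniformly in $[0,1)$. Let $e(i,P,\theta)$ be the first edge of $P$ whose head has $y_i>\theta$. Its tail has $y_i\le\theta$.

Let $\pi$ be the joint distribution of this edge and $i$. Then $\pi(e,i)\le c_ex_e/F$. Call an edge in the support of $\pi$ *shared* if $\pi(e)\ge c_ex_e/(10\,\mathrm{LP})$. The unshared edges have total probability at most $1/10$, and
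$$\pi(i\mid e)\le\frac{10}{\alpha k}\quad\text{for every shared }e.\tag{3}$$

*The walk.* Put $\rho=\alpha/1000$, and let $r\ge1$ be any integer with $\rho^{r+1}\ge\sqrt\beta$. We will show that $r\le32\lambda$.

Draw $e_0$ from $\pi$. For $j=1,\dots,r$, draw a fresh triple $(i_j,P_j,\theta_j)$ conditioned on its edge being $e_{j-1}$, and set
$$e_j=e\big(i_j,\,P_j,\,(\theta_j+\rho^j)\bmod1\big).$$
Shifting $\theta$ modulo 1 preserves the distribution of the triple. By induction, both $(e_{j-1},i_j)$ and $(e_j,i_j)$ have distribution $\pi$.

Write $e_j=(u_j,v_j)$. Step $j$ *wraps* if $\theta_j+\rho^j\ge1$, which happens with probability $\rho^j$. If it does not wrap, then $v_{j-1}$ reaches $v_j$ along $P_j$, and
$$y_{i_j}(v_j)-y_{i_j}(u_{j-1})\ge\rho^j .\tag{4}$$

*Later steps rarely undo this gain.* Fix $j$, and let $N$ be the event that no step after $j$ wraps. It fails with probability at most $2\rho^{j+1}$. With $\bar y=\frac1k\sum_iy_i$, we have the identity
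$$\mathrm{rise}(v_r,v_j)=\bar y(v_j)-\bar y(v_r)+\mathrm{rise}(v_j,v_r).$$
The difference $\bar y(v_j)-\bar y(v_r)$ has mean zero and absolute value at most one. On $N$, the last term is at most $\beta\le\rho^{j+1}$ by (2). Hence
$$\mathbb E[\mathrm{rise}(v_r,v_j)\mathbf 1_N]\le3\rho^{j+1}.$$

Given $e_j$, the index $i_j$ is independent of the later steps. So (3) yields
$$\mathbb E\Big[\big(y_{i_j}(v_j)-y_{i_j}(v_r)\big)_+\,\mathbf 1_N\,\mathbf 1_{e_j\text{ shared}}\Big]\le\frac{10}{\alpha}\cdot3\rho^{j+1}=0.03\,\rho^j.\tag{5}$$

*The endpoint reveals the commodity.* Define a set $L_j$ as a function of $(e_{j-1},e_r)$. If $e_{j-1}$ is shared and $u_{j-1}$ reaches $v_r$ in $G'$, let
$$L_j=\{i: y_i(v_r)-y_i(u_{j-1})\ge\rho^j/2\}.$$
Otherwise let $L_j$ be empty. By (2), $|L_j|\le2\beta k/\rho^j$. By (3),
$$\pi(L_j\mid e_{j-1})\le\frac{20\beta}{\alpha\rho^j}=\frac{\beta}{50\rho^{j+1}}\le\frac{\sqrt\beta}{50}.$$

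By (4), we have $i_j\in L_j$ unless one of the following occurs:

- $e_{j-1}$ or $e_j$ is unshared, with probability at most $0.2$;
- one of the steps $j,\dots,r$ wraps, with probability at most $0.002$;
- the random variable in (5) exceeds $\rho^j/2$, with probability at most $0.06$.

So the event $i_j\in L_j$ has probability at least $1/2$. It would have probability at most $\sqrt\beta/50$ if $i_j$ and $e_r$ were independent given $e_{j-1}$. The data processing inequality for relative entropy now bounds the conditional mutual information:
$$I(i_j;e_r\mid e_{j-1})\ge\tfrac12\log(50/\sqrt\beta)-1\ge\tfrac1{16}\log k .$$

By the chain rule and the Markov property of the walk,
$$2\log n\ge H(e_r)\ge\sum_{j=1}^r I(i_j,e_j;\,e_r\mid e_0,i_1,e_1,\dots,i_{j-1},e_{j-1})\ge\sum_{j=1}^rI(i_j;e_r\mid e_{j-1}).$$
Thus $r\le32\lambda$. The integer $r=\lfloor32\lambda\rfloor+1$ must therefore satisfy $\rho^{r+1}<\sqrt\beta=k^{-1/8}$. Since $r+1\le34\lambda$, the lemma follows. □

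If $\log n\le\log^2k$, Step 1 costs $O(\sqrt k)\cdot\mathrm{LP}$, and the total cost is $O(k^{1-1/(272\lambda)})\cdot\mathrm{LP}$. Otherwise $k^{1/(272\lambda)}<2$, and cutting the pairs separately in the original graph already meets this bound. This proves Theorem 1.2 for multicut.

**Concurrent Flow vs. Sparsest Cut:** Let $x$ be a solution of cost $\mathrm{LP}$ to the sparsest cut relaxation. Order the pairs so that the distances $h_j=\mathrm{dist}_x(s_j,t_j)$ are nonincreasing. For each $j$ with $h_j>0$, the lengths $x/h_j$ form a fractional multicut of the first $j$ pairs. Round it with loss $\gamma_j=O(j^{1-\log j/(272\log n)})$, using a minimum cut when $j=1$.

The best sparsity $\sigma$ so obtained satisfies $\sigma h_j\le\mathrm{LP}\cdot\gamma_j/j$ for every $j$. Summing gives $\sigma\le\mathrm{LP}\sum_j\gamma_j/j$. The terms with $j\le\sqrt k$ contribute $O(\sqrt k)$ to this sum, and every other term is $O(k^{-1/(1088\lambda)})$. This completes the proof of Theorem 1.2.

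*Remark.* No comparable algorithm exists for capacitated bipartite sparsest cut unless $\mathsf P=\mathsf{NP}$. In that problem one chooses a vertex set $A$, pays for the edges leaving it, and counts the pairs with $s_i\in A$ and $t_i\notin A$. The following reduction is simple and may be folklore.

Given an undirected graph on $\{1,\dots,k\}$, create an edge $a\to b$ of capacity 1. Add edges of capacity $k$ from every $s_i$ to $a$, from $b$ to every $t_i$, and from $s_i$ to $t_j$ whenever $i$ and $j$ are adjacent. A set left by an edge of capacity $k$ has sparsity at least 1. Any other set that counts a pair costs 1, and the pairs it counts form an independent set. Every independent set $I$ is counted by $A=\{a\}\cup\{s_i:i\in I\}\cup\{t_j:j\notin I\}$. So the optimum is the reciprocal of the independence number, which is NP-hard to approximate within $k^{1-\epsilon}$ for every $\epsilon>0$ [24]. Here $n=2k+2$.

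## 5. HARDNESS OF APPROXIMATION

A *monotone formula* $F$ is a tree of AND and OR gates whose leaves are labeled by variables. Each variable has a positive integer weight, written in unary. Let $\mathrm{opt}(F)$ be the least weight of a set of variables that satisfies $F$.

**THEOREM 5.1.** *Given a 3CNF formula $\varphi$ on $\nu$ variables, one can compute in polynomial time a monotone formula $F$ and an integer $a_0$ such that $\mathrm{opt}(F)\le2a_0$ if $\varphi$ is satisfiable, and $\mathrm{opt}(F)>\nu a_0$ otherwise.*

**THEOREM 5.2.** *Given a monotone formula $F$, one can compute in polynomial time an integer $b_0$ and a unit-capacity acyclic instance with the following properties. Some set of $b_0\,\mathrm{opt}(F)$ edges separates all pairs. Every edge set that separates a $\phi$-fraction of the pairs has at least $\phi\,b_0\,\mathrm{opt}(F)/4$ edges.*

Together these give a gap of $\nu/8$ for both problems on graphs of size $\nu^{O(1)}$, which is Theorem 1.4. Steps 1 to 3 prove Theorem 5.1, and Step 4 proves Theorem 5.2.

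### 5.1 Step 1: The Game and Its Formula

Assume that $\nu\ge16$ and that no clause is repeated. Let $T=\lceil\log\log\nu\rceil$ and $\eta=800(T+1)$. For $0\le j\le T$, put
$$d_j=2^{2^{T-j}+1},\qquad\lambda_j=600(2^{T-j}+T),\qquad\ell_j=2^{\lambda_j}.$$
These satisfy
$$\Sigma:=\sum_j\lambda_j=O(\log\nu),\qquad \lambda_{j+1}\le\lambda_j\le2\lambda_{j+1},\qquad d_{j+1}^2=2d_j,\qquad 8\eta d_j\le\ell_j^{1/100}.\tag{6}$$

**The encoding:** Let $K_j$ be the field of size $\ell_j^{25}$. Let $X_j$ be the space of polynomials in $K_j[x,y]$ of degree less than $d_j$ in each variable. Fix $d_j$ distinct elements $\xi\in K_j$. The corresponding lines $x=\xi$ are the *rows*, and all $|K_j|$ lines on which $y$ is constant are the *columns*. A polynomial in $X_j$ is freely and uniquely specified by its restrictions to the rows.

By (6), for $j<T$ the univariate polynomials over $K_j$ of degree less than $d_j$ embed $\mathbb F_2$-linearly into $X_{j+1}$. Fix such embeddings, and also a linear embedding of $\mathbb F_2^\nu$ into $X_0$.

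A *node* of level $j$ is a sequence $v=(c_0,\dots,c_{j-1})$, where $c_i$ is a row or column over $K_i$. The empty sequence is the *root*. Starting from an assignment and alternately embedding and restricting gives an $\mathbb F_2$-linear map $\pi_v:\mathbb F_2^\nu\to X_j$.

At a level $j<T$, a *seed* is a point $s\in K_j^2$, and $h_s(A)=A(s)$. At level $T$ there is one seed, and $h_s(A)=A$, which consists of 16 field elements. At every level, two distinct polynomials collide on at most a $2d_j/|K_j|$ fraction of the seeds.

**Records:** A *record* is a sequence of *events* describing a walk on the nodes that starts at the root. The following events are available at a node of level $j$.

| Event $e$ | Effect | Weight $p(e)$ |
|---|---|---|
| $\mathrm{down}(c)$, for a row $c$, if $j<T$ | move to the child $c$ | $1/(8d_j)$ |
| $\mathrm{down}(c)$, for a column $c$, if $j<T$ | move to the child $c$ | $1/(8\ell_j^{25})$ |
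| $\mathrm{up}$, if $j>0$ | move to the parent | $1/8$ |
| $\mathrm{probe}(s,a)$, for a seed $s$ and a value $a$ | stay | $1/(8\cdot\text{number of seeds})$ |

The weight $\omega(\Gamma)$ of a record $\Gamma$ is the product of the weights of its events.

**The game:** The players are a *prover*, who claims to hold a satisfying assignment $w$, and a *refuter*. A position consists of a record $\Gamma$, initially empty, and the affine space $V\subseteq\mathbb F_2^\nu$ of assignments consistent with all answers so far. Write $V_u=\pi_u(V)$ for each node $u$.

Suppose $\Gamma$ ends at a node $v$ of level $j$. The refuter may make any of the following moves, each at cost $\lambda_j$.

1. *Value question.* He asks for $h_s(\pi_vw)$, for a seed $s$ of his choice.
2. *Clause question*, at the root only. He asks for the variables of one clause. The answer must satisfy that clause.
3. *Search question*, for $j<T$. He picks $\psi$ from a canonical basis of the $\mathbb F_2$-linear functionals on $X_j$ that are constant on $V_v$. Write $\psi=\sum_\xi\psi_\xi$, where $\psi_\xi$ depends only on row $\xi$. Starting with all the rows, the prover announces the sum of $\psi_\xi(\pi_vw)$ over the first half of the current rows, and the refuter keeps one of the two halves. This continues until one row remains.
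4. *Recording.* He appends an event to $\Gamma$. The event $\mathrm{probe}(s,a)$ is allowed only if $h_s(A)=a$ for all $A\in V_v$.

Every answer must leave $V$ nonempty. The refuter's total budget is $B=19(10\log\nu+3\Sigma)$.

**OBSERVATION 1.** *If $j<T$ and $A\in X_j\setminus V_v$, then with one search question the refuter can find a row on which $A$ differs from every member of the new $V_v$.*

Indeed, he picks a basis functional whose value at $A$ differs from its value on $V_v$, and always keeps a half on which the disagreement persists.

**The formula:** There is one variable for each record occurring in the game, of weight $\omega(\Gamma)$. Turn the game tree into a formula $F$ by making the refuter's choices AND gates and the prover's choices OR gates. At each position between moves, including the first and the last, add the variable of the current record to the AND gate. Where the prover has no legal answer, put a special variable of weight $2\nu$.

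A move of cost $\lambda_j$ can be played out in $2^{O(\lambda_j)}$ ways, so $F$ has size $2^{O(B)}=\nu^{O(1)}$. It can be computed in polynomial time by Gaussian elimination. Each $\omega(\Gamma)$ is a power of two and is at least $2^{-O(B)}$. Multiplying all weights by a suitable $a_0=\nu^{O(1)}$ makes them integers. Below we use the unscaled weights.

**Yes-instances:** Let $w$ satisfy $\varphi$, and take all records whose probes agree with $w$. Truthful answers show that this set satisfies $F$. At any node, the events that agree with $w$ have total weight at most $1/2$. The set therefore has weight at most $\sum_{r\ge0}2^{-r}=2$.

### 5.2 Step 2: Lists of Predicted Polynomials

From now on $\varphi$ is unsatisfiable, and $S$ is a set of variables of weight at most $\nu$. Thus $S$ consists of records. We must show that the refuter, who knows $S$, can *win*: he can force either a record outside $S$ or a question with no legal answer.

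For a function $N\ge0$ on $S$, define
$$W_N(\Gamma)=\frac1{\omega(\Gamma)}\sum_{\Gamma'\in S:\ \Gamma\text{ is a prefix of }\Gamma'}\omega(\Gamma')N(\Gamma').$$
Write $W$ for the case $N\equiv1$. Then $W(\emptyset)\le\nu$, and $W(\Gamma)\ge1$ for $\Gamma\in S$. Grouping the records by their next event gives
$$\sum_ep(e)\,W_N(\Gamma e)\le W_N(\Gamma).\tag{7}$$

We use the following standard form of the Johnson bound.

**LEMMA 5.3.** *Let $h_s$ be a random map under which any two distinct elements collide with probability at most $\rho$. Let $H_s$ be sets with $\mathbb E|H_s|\le L$, where $L\ge1$. Suppose that $M=2L/\delta$ is an integer and $M^2\rho\le1$. Then fewer than $M$ elements $A$ satisfy $\Pr[h_s(A)\in H_s]\ge\delta$.*

PROOF. Given $M$ such elements, inclusion-exclusion yields $L\ge M\delta-M^2\rho/2\ge2L-1/2$, a contradiction. □

Let $\Gamma$ end at level $j$. We drop the index $j$ when it is clear. A value $a$ is *heavy* for the seed $s$ if
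$$W(\Gamma\,\mathrm{probe}(s,a))>W(\Gamma)/\ell .$$
By (7), a seed has on average at most $8\ell$ heavy values. The *list* of $\Gamma$ is
$$\Lambda(\Gamma)=\{A\in X_j:\ \Pr_s[h_s(A)\text{ is heavy for }s]\ge1/\ell\}.$$
Lemma 5.3 gives $|\Lambda(\Gamma)|\le16\ell^2\le\ell^3$.

For $j<T$, the *list of a line* $c$ consists of the univariate polynomials whose embeddings lie in $\Lambda(\Gamma\,\mathrm{down}(c))$. It has at most $L:=\ell_j^3$ members. The next lemma assembles these lists into one short list of bivariate polynomials.

**LEMMA 5.4.** *For $j<T$ there is a set $\Lambda^*(\Gamma)\subseteq X_j$ of size at most $\ell^{10}$ such that the following holds for at least $9/10$ of the pairs of columns $(y_1,y_2)$. Every $A\in X_j$ whose restrictions to all rows and to these two columns lie in the lists of those lines belongs to $\Lambda^*(\Gamma)$.*

PROOF. Number the rows $\xi_1,\dots,\xi_d$. A sequence $(R_1,\dots,R_i)$ of polynomials of degree less than $d$ *fits* column $y$ if some $C$ in the list of that column satisfies $C(\xi_r)=R_r(y)$ for all $r\le i$. Call the sequence *popular* if it fits at least a $\delta=1/(20dL^2)$ fraction of the columns. The empty sequence is popular by convention.

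Two distinct sequences of equal length take the same values on at most a $d/\ell^{25}$ fraction of the columns. By Lemma 5.3, at most $M=40dL^3\le\ell^{10}$ sequences of each length are popular. Let $\Lambda^*(\Gamma)$ consist of the polynomials whose full sequence of rows is popular.

Call a sequence *critical* if it is unpopular, and is obtained from a popular one by appending a member of the list of the next row. There are at most $dML$ critical sequences. The probability that any of them fits two independent random columns is at most $dML\delta^2=1/10$.

Now suppose that $A$ is as in the statement but lies outside $\Lambda^*(\Gamma)$. The shortest unpopular prefix of its sequence of rows is critical, and it fits both $y_1$ and $y_2$. □

At level $T$, put $\Lambda^*(\Gamma)=\emptyset$.

### 5.3 Step 3: The Refuter's Strategy

**Potentials:** A *visit* $U$ to a node $u$ begins with a down event entering $u$, and ends with the matching up event. Consider a record $\Gamma'\in S$ that extends the record at the beginning of $U$. If $\Gamma'$ contains the up event matching that down event, let $\Lambda_U(\Gamma')$ be the list of the prefix of $\Gamma'$ just before it. In all other cases, let $\Lambda_U(\Gamma')=\emptyset$. At a position $(\Gamma,V)$, define
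$$\Phi_U=W_N(\Gamma),\qquad\text{where } N(\Gamma')=|\Lambda_U(\Gamma')\cap V_u| .$$

The *potentials* are $W$ and the $\Phi_U$ of the visits in progress, so there are at most $T+1$ of them. Answers only shrink $V$, and so never increase a potential.

A seed $s$ is *safe* if no event $\mathrm{probe}(s,a)$ would multiply any potential by more than $\eta$. A column $c$ is *safe* if the same holds for $\mathrm{down}(c)$. These upper bounds on the resulting potentials remain valid if $V$ shrinks before the event is recorded. By (7) and Markov's inequality, at most a fraction $8(T+1)/\eta=1/100$ of the seeds, and of the columns, are unsafe. Also by (7), moving down to a row multiplies each potential by at most $8d$, and moving up multiplies it by at most 8.

Call a position at node $v$ *exposed* if $\Lambda(\Gamma)\cap V_v=\emptyset$.

**LEMMA 5.5.** *Suppose that $j<T$ and $\Lambda^*(\Gamma)\cap V_v=\emptyset$. Using at most four questions and one down event, the refuter can reach an exposed position at a child of $v$, while multiplying each existing potential by at most $\eta d$.*

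PROOF. He chooses safe columns $y_1,y_2$ that satisfy Lemma 5.4, and such that evaluation at $y_1$ is injective on the list of every row. The last requirement fails with probability at most $d^2L^2/\ell^{25}$, so such columns exist.

On each of the two columns, he asks for the value at a point where the members of its list take distinct values. Such a point exists because $dL^2<\ell^{25}$. If the answer on a column excludes its whole list, he moves down to that column. Otherwise the answers single out candidates $C_1$ and $C_2$.

Call a member $R$ of the list of row $\xi$ *matching* if $R(y_1)=C_1(\xi)$ and $R(y_2)=C_2(\xi)$. Each row has at most one matching member. The refuter now finds a row $\xi$ on which no member of $V_v$ restricts to a matching polynomial.

If some row has no matching member, he takes that row. Otherwise the matching members form a polynomial $A$ whose restrictions to the two columns are $C_1$ and $C_2$. Then $A\in\Lambda^*(\Gamma)$, so $A\notin V_v$, and Observation 1 supplies the row.

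Finally he asks for the values at $(\xi,y_1)$ and $(\xi,y_2)$. If the answer at $(\xi,y_r)$ differs from $C_r(\xi)$, the list of column $y_r$ is excluded, and he moves down to that column. Otherwise the list of row $\xi$ is excluded, and he moves down to that row. □

**LEMMA 5.6.** *From an exposed position at level $j$, the refuter can force one of the following outcomes in at most 16 moves.*

- *A **paying step**: the node is unchanged, $W$ is multiplied by at most $1/\ell$, and each $\Phi_U$ by at most $\eta$.*
- *A **descending step**: the game reaches an exposed position at a child, $W$ is multiplied by at most $\eta d$, and each previously existing $\Phi_U$ by at most $\eta d/\ell^{10}$.*

PROOF. Draw 11 independent seeds. Call $A\in V_v$ a *survivor* if all 11 of its values are heavy. Since the position is exposed, each $A\in V_v$ survives with probability at most $\ell^{-11}$.

Consider a visit $U$ in progress, to a node $u$. Then $v$ is $u$ or a descendant of $u$, so every member of $V_u$ determines a member of $V_v$. The potential $\Phi_U$ is a sum of nonnegative contributions, one for each member of $V_u$. With probability at least $1-0.11-1/\ell-T/\ell>0$, the following all hold:

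- all 11 seeds are safe;
- $\Lambda^*(\Gamma)$ contains no survivor;
- for every $U$, the members of $V_u$ that determine survivors contribute at most $\ell^{-10}\Phi_U$.

The refuter fixes such seeds and asks for their values. If some answer is not heavy, he records that probe alone. This is a paying step.

Otherwise he records none of the probes. Every member of the new $V_v$ is a survivor. At level $T$ there are no survivors, since there is only one seed, so $j<T$. Each $\Phi_U$ has been multiplied by at most $\ell^{-10}$, and $\Lambda^*(\Gamma)\cap V_v=\emptyset$. Lemma 5.5 completes a descending step. □

**The strategy:** The refuter repeats the following.

- If the position is exposed, he makes a step as in Lemma 5.6.
- If it is not exposed and the node is not the root, he moves up.
- If it is not exposed and the node is the root, he asks for the value at a seed that distinguishes all members of $\Lambda(\Gamma)$. Such a seed exists since $2d\ell^6<\ell^{25}$. At most one assignment in $V$ now has its encoding in the list. If there is one, he asks for a clause that it violates. Either he wins or the position becomes exposed.

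The *size* of a step made at level $j$ is $\lambda_j$. An *excursion* is a descending step together with the whole visit that it begins. Its size is the total size of the steps in it.

**LEMMA 5.7.** *If an excursion of size $Y$ is completed and the refuter has not won, then it has lowered $\log W$ by at least $Y/10$.*

PROOF. Let its visit $U$ be to a node $u$ of level $j$. Let $P$ and $Q$ be the total sizes of the paying and the descending steps made during $U$, at all depths. The visit starts at an exposed position, so $P+Q\ge\lambda_j$. If $Q>0$, the first descending step is made at $u$, and so $Q\ge\lambda_j$.

Let $W_0$ and $W_1$ be the values of $W$ just after the down event that begins $U$ and just after the up event that ends it. Charge the factor 8 of each inner up event to the matching descending step. Lemma 5.6 and (6) give
$$\log(W_1/W_0)\le-P+Q/100+3.\tag{8}$$

At the start of the visit, $\Phi_U\le\ell_j^3W_0$. The refuter leaves $u$ only when the current list meets $V_u$. Just after that up event, every record in $S$ extending the current one therefore has $N\ge1$, and so $\Phi_U\ge W_1$. Following $\Phi_U$ through the visit gives
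$$\log(W_1/W_0)\le3\lambda_j+P/100-9Q+3.\tag{9}$$

If $Q=0$, use (8). If $Q>0$, average (8) and (9) and use $\lambda_j\le Q$. Since $P+Q\ge1800$, both cases give $\log(W_1/W_0)\le-(P+Q)/3$.

The initial descending step has size $\lambda_{j-1}\le2(P+Q)$, and it raises $\log W$ by at most $(P+Q)/50$. Thus $Y\le3(P+Q)$, while $\log W$ falls by at least $0.3(P+Q)$. □

Let the refuter play without regard to his budget. Consider a moment between steps at which he has not won, and let $Y$ be the total size of the steps so far. These steps split into three groups:

- the maximal completed excursions;
- the paying steps outside them;
- the descending steps that began the visits still in progress.

The last group has at most one step per level, so its total size is at most $\Sigma$. Since the current record is in $S$,
$$0\le\log W\le\log\nu-(Y-\Sigma)/10+\Sigma/100 .$$
Hence $Y\le10\log\nu+2\Sigma$. The refuter therefore wins after steps of total size at most $10\log\nu+3\Sigma$.

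Each step accounts for at most 19 moves: its own 16, two preceding questions at the root, and one later up event. Each of these costs at most the size of the step. He thus stays within the budget $B$, and $S$ does not satisfy $F$. This proves Theorem 5.1.

### 5.4 Step 4: The Final Graph

We follow the plan of [10]: make many copies of each variable, and then compose with a labeling scheme. Labeling schemes originate in [3], and the one used here is that of [10]. Our version is deterministic and handles formulas of any depth.

Turn $F$ into a series-parallel directed graph from $s$ to $t$. Each leaf becomes an edge labeled by its variable, each OR becomes a series composition, and each AND a parallel composition. A set of variables satisfies $F$ exactly when its edges separate $s$ from $t$. Number these edges $1,\dots,M$. Let $w_x$ be the weight of variable $x$, let $w_*$ be the total weight, and choose a prime $p$ between $4Mw_*$ and $8Mw_*$.

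**The graphs $H_\tau$:** These graphs share one vertex set. It consists of the vertices of the series-parallel graph, which are undeletable, and of copies $(x,c,c')$ of cost $w_x$, for every variable $x$ and all $c,c'\in\mathbb F_p$.

There are $K=p^2$ *types* $\tau\in\{1,\dots,K\}$, one for each $(a,b)\in\mathbb F_p^2$. To form $H_\tau$, replace edge number $i$, labeled $x$, by $p$ parallel two-edge paths through the vertices $(x,c,ac+b+i)$, for $c\in\mathbb F_p$. Within one type, different edges use different copies.

**LEMMA 5.8.** *A set of copies of total cost $\gamma p^2$ separates $s$ from $t$ in at most a $2\gamma/\mathrm{opt}(F)$ fraction of the graphs $H_\tau$.*

PROOF. We may assume $2\gamma<\mathrm{opt}(F)$. Let $\zeta_x$ be the fraction of the copies of $x$ in the set, so that $\gamma=\sum_xw_x\zeta_x$. The variables with $\zeta_x>1/2$ weigh at most $2\gamma$. Some $s$-$t$ path in the series-parallel graph therefore avoids them.

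Take an edge of this path, labeled $x$, and a random type. The number of its $p$ copies that are deleted is a sum of pairwise independent indicators, with mean $p\zeta_x\le p/2$. By Chebyshev's inequality, all $p$ are deleted with probability at most $4\zeta_x/p\le4\gamma/p$. A union bound over the path gives $4M\gamma/p\le\gamma/\mathrm{opt}(F)$. □

**The composition:** Let $h$ be the number of vertices of $H_\tau$. Put $L=2h$, $Q=K^2L+1$ and $\mu_\tau=(\tau,\tau^2)\in\mathbb Z_Q^2$. For each label $y\in\mathbb Z_Q^2$ and layer $1\le l\le L$, create a copy of the common vertex set, with the same costs. We call this copy the *fiber* $(y,l)$.

For every edge $(v,v')$ of $H_\tau$, every $y$, and all $l<l'$, add an edge of type $\tau$ from $(y,l,v)$ to $(y+(l'-l)\mu_\tau,\,l',\,v')$.

There is one source-sink pair for each $(\tau,y)$. Its *line* consists of the $L$ fibers $(y+l\mu_\tau,l)$. Its source has an edge to the copy of $s$ in each fiber of the line, and its sink has an edge from the copy of $t$ in each of them. All edges are undeletable. The graph is acyclic and has polynomial size. Let $b_0=Q^2Lp^2$.

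**A cheap multicut:** Consider a path joining the pair $(\tau,y)$. Suppose its inner edges have types $\tau_r$ and advance by $a_r\ge1$ layers. Then
$$\sum_ra_r\mu_{\tau_r}=\Big(\sum_ra_r\Big)\mu_\tau\pmod Q .$$
All coordinates on both sides are smaller than $Q$, so equality holds over the integers. It follows that $\sum_ra_r(\tau_r-\tau)^2=0$. Every inner edge therefore has type $\tau$, and the path projects to an $s$-$t$ path of $H_\tau$.

Deleting, in every fiber, all copies of the variables of an optimal assignment thus separates all pairs. The cost is $b_0\,\mathrm{opt}(F)$.

**Every cut is expensive:** Fix a set of deleted vertices of cost $C$. A fiber is *open for $\tau$* if the vertices deleted in it do not separate $s$ from $t$ in $H_\tau$.

**CLAIM 5.1.** *If at least $h$ fibers on the line of $(\tau,y)$ are open for $\tau$, then this pair is not separated.*

PROOF. Scan the line in order. Maintain the set $R$ of vertices of $H_\tau$ that have a copy, in a fiber already scanned, which is reachable from the source.

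At an open fiber, if $t\notin R$, take an $s$-$t$ path of $H_\tau$ that avoids the vertices deleted in this fiber. Its first vertex outside $R$ is either $s$ or has a predecessor in $R$. The copy of that vertex in the present fiber is therefore reachable, and $R$ grows. After $h$ open fibers, $R$ contains $t$. □

A separated pair thus has more than half of its fibers not open. For a random pair and a random layer, the type and the fiber are uniform and independent. By Lemma 5.8, that fiber fails to be open with probability at most $2C/(b_0\,\mathrm{opt}(F))$. The fraction of separated pairs is therefore at most $4C/(b_0\,\mathrm{opt}(F))$.

Converting to unit edge capacities as in Section 2 completes the proofs of Theorems 5.2 and 1.4.
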